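# The Exact Phase Transition of ISTA with the Piece-wise Exponential Penalty and Its Optimality in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many random measurements the iterative shrinkage and thresholding algorithm (ISTA) needs when it is run from the origin with the piece-wise exponential penalty $1-e^{-|x|/\sigma}$ and constant parameters. Liu, Zhou and Lin [arXiv:2306.13425] observed numerically that this method outperforms soft thresholding. For $k$-sparse signals of length $n$ with $\ln n\ll k\ll n$, and for matrices with independent subgaussian entries, we compute the limit of its whole trajectory. Recovery has a sharp threshold at $2\alpha_\sigma k\ln(n/k)$ measurements, where $\alpha_\sigma$ is given by the Lambert W function and the law of the amplitudes. For uniformly distributed amplitudes and small $\sigma$, this is exactly one third of what basis pursuit requires. For every amplitude law, the threshold and the error under noise tend, as $\sigma$ decreases, to the best values attainable by any first-order method. The analysis covers a class of concave penalties and ranks several popular ones.

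## I. Introduction

ISTA [1] alternates a gradient step for a least squares loss with the proximal operator of a penalty. With a convex penalty it converges to a global minimizer, so its performance can be read off from the optimization problem. With a nonconvex penalty the outcome depends on the path taken by the iterates, and much less is known.

In compressed sensing, a $k$-sparse vector $x^*\in\mathbb R^n$ is to be recovered from $m<n$ linear measurements. For Gaussian matrices and $k/n\to0$, basis pursuit has a sharp threshold at $m\sim2k\ln(n/k)$, whatever the nonzero amplitudes are [2], [3]. Approximate message passing (AMP) [4] can do better by using the law of the amplitudes together with a memory term. Its Bayesian version is optimal among first-order methods [5], whereas convex penalties are in general suboptimal [6].

Our subject is the piece-wise exponential (PiE) penalty $f_\sigma(x)=1-e^{-|x|/\sigma}$ of Mangasarian [7]. Liu, Zhou and Lin [8] derived its proximal operator, correcting a formula in [9], and tested the resulting ISTA. With $\sigma=1/2$ and amplitudes uniform on $[-5,5]$, it was among the two best of nine penalties. The convergence theorem of [10] that they invoke requires $A^\top A$ to be positive definite, which excludes $m<n$. Their main observation was therefore left unexplained.

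Earlier guarantees for descent methods with nonconvex penalties [11]–[13] rely on side constraints, continuation or very mild concavity, and they do not give sharp constants. Gains over basis pursuit have been proved for two-step reweighting [14] and derived from state evolution for nonconvex AMP [15]. Replica analyses predict such gains for AMP with a gradually changing penalty [16], [17]. The closest result to ours is Takeuchi's analysis of Bayesian AMP at sublinear sparsity [18], which is governed by the truncated second moment that appears below. To our knowledge, no exact threshold was known for ISTA with a fixed PiE penalty.

The purpose of this paper is to find that threshold. Let $X$ describe the moduli of the nonzero entries of $x^*$, and let $W_0$ be the principal branch of the Lambert W function. We prove that the threshold is $m\sim2\alpha_\sigma k\ln(n/k)$, where
$$
\alpha_\sigma=\sup_{\tau>0}\frac1{\tau^2}\,\mathbb E\Big[X^2\mathbf 1_{X\le\tau}+\sigma^2W_0\big(-\tfrac\tau\sigma e^{-X/\sigma}\big)^2\mathbf 1_{X>\tau}\Big].\tag{1}
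$$
Above it, ISTA reaches the signal on a natural time scale and stays there. Below it, ISTA fails on every fixed multiple of that time scale. For the amplitudes and shape parameter of [8], $\alpha_\sigma=1/3$. In general, $\alpha_\sigma$ tends to the threshold of Bayesian AMP as $\sigma\to0$. For very sparse signals, the first-order limit is thus reached without memory, continuation or knowledge of the amplitude law.

The proof builds an approximate trajectory on which the columns outside the support absorb the unexplained part of the data with very small coefficients. This uses a sharp, single-vector form of the fact that a random polytope contains a large Euclidean ball [19]. We compare the iterates with this trajectory by the classical monotonicity argument for evolution equations [20]. No assumption on the local minimizers is needed.

Section II derives the limit trajectory (Theorem II.5). Section III applies it to compressed sensing: the phase transition is proved in Subsection III-A, optimality in Subsection III-B, and penalties are compared in Subsection III-C. Section IV concludes.

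## II. Limit trajectory of ISTA

Let $P(x)=\sum_i\phi(|x_i|)$, where $\phi(0)=0$, $\phi'(0)=1$, and $\phi'$ is nonnegative, nonincreasing and $\rho$-Lipschitz on $[0,\infty)$ for some $\rho>0$. For a weight $\theta>0$, ISTA applied to $\frac12\|Ax-b\|^2+\theta P(x)$ is
$$
x^0=0,\qquad x^{l+1}\in\operatorname{Prox}_{\mu\theta P}\big(x^l+\mu A^\top(b-Ax^l)\big),\qquad 0<\mu\le\mu_{\max}:=\frac2{\|A\|^2+\theta\rho}.\tag{2}
$$
The algorithm of [8], with regularization parameter $\lambda$, is the case $\phi=\sigma f_\sigma$, $\rho=1/\sigma$, $\theta=\lambda/\sigma$.

Write $g\in\partial P(x)$ if $g_i=\operatorname{sign}(x_i)\phi'(|x_i|)$ for $x_i\ne0$ and $|g_i|\le1$ for $x_i=0$. The optimality condition for (2) is
$$
x^{l+1}+\mu\theta g^{l+1}=x^l+\mu A^\top(b-Ax^l),\qquad g^{l+1}\in\partial P(x^{l+1}).\tag{3}
$$
The function $\phi(|x|)+\rho x^2/2$ is convex. Hence any $g\in\partial P(x)$ and $g'\in\partial P(x')$ satisfy
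$$
|g_i|\le1,\qquad g_ix_i\ge|x_i|-\rho x_i^2,\qquad(g_i-g_i')(x_i-x_i')\ge-\rho(x_i-x_i')^2.\tag{4}
$$

Put $L=\ln(n/k)$. We let $n\to\infty$ under the following assumptions.

- **(A1)** $k/\ln n\to\infty$, $k/n\to0$, and $m/(2kL)\to\alpha\in(0,\infty)$.
- **(A2)** The entries of $\sqrt m\,A\in\mathbb R^{m\times n}$ are independent copies of a fixed subgaussian variable $\xi$ with mean $0$ and variance $1$.
- **(A3)** The signal $x^*$ is deterministic, with support $S$ of size $k$. The empirical law of $(|x_i^*|)_{i\in S}$ converges, weakly and in second moment, to the law of a variable $X>0$ with $\mathbb EX^2<\infty$.
- **(A4)** $b=Ax^*+w$, where $w\sim N(0,\varsigma^2\frac kmI_m)$ is independent of $A$ and $\varsigma\ge0$ is fixed.

We write "w.h.p." for "with probability tending to one". For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The $j$-th column of $A$ is $A_j$.

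Since $m/n\to0$, the standard singular value bound [21, Theorem 4.6.1] gives, w.h.p.,
$$
A_{S^c}A_{S^c}^\top\succeq\frac n{4m}I_m,\qquad\text{and hence}\qquad\mu_{\max}\le\frac{8m}n\to0.\tag{5}
$$

### A. Expression of the limit trajectory

We will show that an entry of modulus $a$ is estimated at time $t=\mu\theta l$ by $\chi(t,a)$, where
$$
\begin{gathered}
\partial_t\chi=\Big[\frac{a-\chi}{\tau(t)}-\phi'(\chi)\Big]_+,\qquad\chi(0,a)=0,\\
\mathcal E(t)=\mathbb E\big(X-\chi(t,X)\big)^2,\qquad\tau(t)=\max\Big\{\theta,\sqrt{(\varsigma^2+\mathcal E(t))/\alpha}\Big\}.
\end{gathered}\tag{6}
$$

**Lemma II.1.** *System (6) has a unique solution for $t\ge0$, and the following statements hold.*

*(i) $0\le\chi\le a$, and $\chi$ is nondecreasing in $t$ and continuous in $a$. The functions $\mathcal E$ and $\tau$ are nonincreasing.*

*(ii) The functions $\chi$, $\partial_t\chi$ and $(a-\chi)/\tau$ are Lipschitz in $t$ with constant $Ca$.*

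*(iii) The number $(a-\chi)/\tau-\partial_t\chi$ equals $\phi'(\chi)$ if $\chi>0$, and lies in $[0,1]$ if $\chi=0$.*

*Proof:* Extend $\phi'$ by $1$ to the negative axis. As an equation for $\chi(t,X)\in L^2$, (6) has a locally Lipschitz right side of linear growth, because $\tau\ge\theta$. It therefore has a unique global solution. Once $\tau$ is known, the scalar equation defines $\chi(t,a)$ for every $a\ge0$, continuously in $a$. The constant $a$ solves the same scalar equation, so $\chi\le a$, and (i) follows.

Since $0\le\partial_t\chi\le a/\theta$, the function $\tau$ is Lipschitz. This gives (ii).

Let $B(t)$ be the expression in the bracket in (6). On an interval where $B<0$, $\chi$ is constant, so $B$ is nondecreasing. Consequently $B(t)<0$ implies $B<0$ on $[0,t]$. In that case $\chi=0$, and the number in (iii) is $a/\tau\in[0,1)$. If $B(t)\ge0$, it is $\phi'(\chi)$. $\square$

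To describe the end of the trajectory, define
$$
\begin{gathered}
\eta_\tau(a)=\min\{x\ge0:x+\tau\phi'(x)\ge a\},\qquad R(\tau)=\mathbb E\big(X-\eta_\tau(X)\big)^2,\\
\tau_*=\sup\{\tau\ge0:\alpha\tau^2\le\varsigma^2+R(\tau)\}.
\end{gathered}\tag{7}
$$
The function $R$ is bounded and nondecreasing, so the supremum is finite and attained. Moreover, $\eta_\tau(a)=0$ for $a\le\tau$, while
$$
a-\eta_\tau(a)=\tau\phi'(\eta_\tau(a))\quad\text{and}\quad\eta_\tau(a)\ge a-\tau\qquad\text{for }a>\tau.\tag{8}
$$

**Lemma II.2.** *Let $\tau_\infty=\max\{\theta,\tau_*\}$. As $t\to\infty$, we have $\tau(t)\downarrow\tau_\infty$, $\chi(t,a)\uparrow\eta_{\tau_\infty}(a)$ and $\mathcal E(t)\downarrow R(\tau_\infty)$.*

*Proof:* If $\tau(t_1)\ge\tau'$, then the constant $\eta_{\tau'}(a)$ solves the scalar equation on $[0,t_1]$. Hence $\chi(t_1,a)\le\eta_{\tau'}(a)$.

Let $\bar\tau=\lim\tau(t)\ge\theta$. By the preceding observation, $\lim\chi(t,a)\le\eta_{\bar\tau}(a)$. Since $\chi$ is bounded, the bracket in (6) has a nonpositive limit, which gives the reverse inequality. Thus $\mathcal E(t)\downarrow R(\bar\tau)$. Either $\bar\tau=\theta$ or $\alpha\bar\tau^2=\varsigma^2+R(\bar\tau)$, so $\bar\tau\le\tau_\infty$.

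It remains to show that $\bar\tau\ge\tau_*$. We have $\tau(0)\ge\tau_*$ because $R\le\mathbb EX^2$. Suppose that $\tau(t_1)=\tau_*$ for some $t_1$. Then $\chi(t_1,\cdot)\le\eta_{\tau_*}$ and
$$
\varsigma^2+\mathcal E(t_1)\le\alpha\tau_*^2\le\varsigma^2+R(\tau_*).
$$
This forces $\chi(t_1,X)=\eta_{\tau_*}(X)$ almost surely. That state is an equilibrium, so $\tau$ remains equal to $\tau_*$. $\square$

**Example II.3 (PiE).** Let $a>\tau>0$. The convex function $x+\tau e^{-x/\sigma}$ takes the value $a$ at one negative and one positive point. At both points, $v=(x-a)/\sigma$ solves $ve^v=-\frac\tau\sigma e^{-a/\sigma}$. Taking the larger root gives
$$
\eta_\tau(a)=a+\sigma W_0\big(-\tfrac\tau\sigma e^{-a/\sigma}\big),\qquad a>\tau.\tag{9}
$$
For $\tau\le\sigma$, $\eta_\tau$ is the proximal operator of $\tau\phi$ computed in [8]. For $\tau>\sigma$, the proximal operator jumps at a point smaller than $\tau$. The trajectory nevertheless selects $\eta_\tau$, because it stops at the first stationary point that it meets.

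### B. Convergence of the iterates

The next lemma contains the probabilistic part of the argument.

**Lemma II.4.** *Let $d\in\mathbb R^n$ be deterministic and supported on $S$, let $c$ be a constant, and put $z=Ad+cw$. Suppose that $\|d\|^2/k+c^2\varsigma^2\to\alpha\beta^2$, where $\beta\ge0$.*

*(i) $\|z\|^2=\alpha\beta^2k+o(k)$ and $\|A_S^\top z-d_S\|=o(\sqrt k)$.*

*(ii) For each fixed $\beta'>\beta$, the Euclidean distance from $A_{S^c}^\top z$ to the cube $[-\beta',\beta']^{S^c}$ is $o(\sqrt k)$.*

*(iii) If $\beta=1$ and $\varepsilon>0$, then w.h.p. there is a vector $u$ supported on $S^c$ such that*
$$
Au=z,\qquad\|u\|_1\le(1+\varepsilon)\alpha k,\qquad\|u\|=o(\sqrt k).
$$

*Proof:* The entries $z_r$ are independent, and $\mathbb Ez_r^4\le Ck^2/m^2$. This gives the first claim of (i), and also $\sum_rz_r^4=O(k^2/m)$. For $i\in S$, $\langle A_i,z\rangle$ is a sum of $m$ independent terms, with mean $d_i$ and variance at most $Ck/m$. Hence $\mathbb E\|A_S^\top z-d_S\|^2\le Ck^2/m=o(k)$, which proves (i).

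Let $\Lambda(v)=\ln\mathbb Ee^{v\xi}$. For all real $v$,
$$
|\Lambda(v)-v^2/2|\le C|v|^3,\qquad|\Lambda'(v)-v|\le C\min\{|v|,v^2\},\qquad\Lambda''(v)\le C(1+v^2).\tag{10}
$$
For $|v|\le1$ this is Taylor's formula. For $|v|>1$, use $0\le\Lambda(v)\le Cv^2$. Under the law tilted by $e^{v\xi}$, the event $|\xi|>y$ then has probability at most $2e^{Cv^2-|v|y}$, so the tilted second moment is at most $Cv^2$.

From now on we condition on $(A_S,w)$. The variables $\gamma_j=\langle A_j,z\rangle$, $j\notin S$, are then independent and identically distributed. For a fixed real $p$, put $v_r=2Lpz_r/\sqrt m$. Then
$$
\sum_rv_r^2=2Lp^2\beta^2+o(L),\qquad\sum_rv_r^4=O(L/k).
$$
By Cauchy–Schwarz, $\sum_r|v_r|^3=o(L)$. Thus (10) yields
$$
M(p):=\mathbb Ee^{2Lp\gamma_j}=\exp\big(Lp^2\beta^2+o(L)\big).\tag{11}
$$
Take $p=1/\beta'$. For large $n$,
$$
\mathbb E(|\gamma_j|-\beta')_+^2\le\big(M(p)+M(-p)\big)e^{-2L}=o(e^{-L}).
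$$
Since $ne^{-L}=k$, summing over $j$ proves (ii).

For (iii), fix $p\in(0,1)$ with $1/p<1+\varepsilon$. Let $Q$ be the law of $A_j$ tilted by $e^{2Lp\gamma_j}/M(p)$. The entries of $A_j$ remain independent under $Q$. For $j\notin S$, define
$$
\omega_j=\frac{e^{2Lp\gamma_j}}{M(p)}\mathbf 1_{\gamma_j\le1},\qquad u_j^0=\frac m{2Lp\,(n-k)}\,\omega_j.
$$
Put $c_1=(1-p)^2/4$. By (11), w.h.p.,
$$
Q(\gamma_j>1)\le\frac{M(1)}{M(p)}e^{-2L(1-p)}\le e^{-2c_1L},\qquad\omega_j\le\frac{e^{2Lp}}{M(p)}\le\frac nke^{-2c_1L}.
$$
Since $\mathbb E\omega_j\le1$, we get $\mathbb E\|u^0\|^2\le Cke^{-2c_1L}$. The variable $\|u^0\|_1$ has mean at most $m/(2Lp)$ and variance at most $\mathbb E\|u^0\|^2$. Therefore $\|u^0\|_1\le\alpha k/p+o(k)$.

Next we estimate $Au^0-z$. By (10), $\mathbb E_Q\|A_j\|^2\le C$, so independence gives
$$
\mathbb E\|Au^0-\mathbb EAu^0\|^2\le Cke^{-2c_1L}.
$$
The mean is
$$
\mathbb EAu^0=\frac m{2Lp}\Big(\mathbb E_QA_j-\mathbb E_Q[A_j\mathbf 1_{\gamma_j>1}]\Big).
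$$
The entries of $\mathbb E_QA_j$ are $\Lambda'(v_r)/\sqrt m$. Hence the first term differs from $z$ by at most $C\frac{\sqrt m}L(\sum_rv_r^4)^{1/2}=O(1)$ in norm. For every unit vector $y$, (10) gives $\mathbb E_Q\langle A_j,y\rangle^2\le CL/m$. By Cauchy–Schwarz, the second term has norm $O(\sqrt ke^{-c_1L})$. Altogether,
$$
\|Au^0-z\|=O\big(1+\sqrt ke^{-c_1L}\big).
$$

Let $u^1$ be the minimum-norm solution of $Au^1=z-Au^0$ supported on $S^c$. By (5), $\|u^1\|\le2\sqrt{m/n}\,\|z-Au^0\|=o(\sqrt k)$. Since $L=o(k)$,
$$
\|u^1\|_1\le\sqrt n\,\|u^1\|=O\big(\sqrt{kL}+k\sqrt Le^{-c_1L}\big)=o(k).
$$
The vector $u=u^0+u^1$ has the required properties. $\square$

Define $\bar x(t)\in\mathbb R^n$ by $\bar x_i(t)=\operatorname{sign}(x_i^*)\chi(t,|x_i^*|)$.

**Theorem II.5.** *Assume (A1)–(A4), and fix $\theta>0$ and $T>0$. Uniformly over $0<\mu\le\mu_{\max}$ and $0\le l\le T/(\mu\theta)$,*
$$
\frac1k\|x^l-\bar x(\mu\theta l)\|^2\to0\qquad\text{and}\qquad\frac1k\|x^l-x^*\|^2-\mathcal E(\mu\theta l)\to0
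$$
*in probability. If $\varsigma^2+\mathcal E(T)\ge\alpha\theta^2$, this also holds uniformly over all runs of (2) with a weight $\theta'\in(0,\theta]$, with the same $\bar x$ and $\mathcal E$ and with time $\mu\theta'l\le T$.*

*Proof:* We treat both claims together, taking $\theta'=\theta$ for the first. By (A3) and Lemma II.1, $\|x^*-\bar x(t)\|^2/k\to\mathcal E(t)$ uniformly on $[0,T]$. It therefore suffices to prove the first limit.

Fix $\varepsilon\in(0,1/2)$ such that $T/\varepsilon$ is an integer. The constants $C$ below do not depend on $\varepsilon,n,\mu$ or $\theta'$. Put
$$
d(t)=\frac{x^*-\bar x(t)}{\tau(t)},\qquad\bar g(t)=d(t)-\dot{\bar x}(t).
$$
By Lemma II.1, $\bar g(t)\in\partial P(\bar x(t))$, and $\bar x,\dot{\bar x},d$ are Lipschitz in $t$ with constant $C\sqrt k$.

**Step 1: an approximate trajectory.** Let $t\in\{0,\varepsilon,\dots,T\}$, and set
$$
\tilde z(t)=\frac{b-A\bar x(t)}{\tau(t)}=Ad(t)+\frac w{\tau(t)}.
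$$
Lemma II.4 applies to this vector, with $\beta^2=(\varsigma^2+\mathcal E(t))/(\alpha\tau(t)^2)\le1$. There are two cases.

*Case 1: $\beta<1$.* Then $\tau(t)=\theta$. Also $\theta'=\theta$, since the hypothesis of the second claim excludes this case. Put $z(t)=\tilde z(t)$ and $u(t)=0$.

*Case 2: $\beta=1$.* Let $\tilde u$ be the vector that Lemma II.4(iii) provides for $\tilde z(t)$. Put
$$
z(t)=(1-\varepsilon)\tilde z(t),\qquad u(t)=\big(\tau(t)-(1-\varepsilon)\theta'\big)\tilde u.
$$

In both cases let $y(t)=\bar x(t)+u(t)$. Extend $y,z,u$ to $[0,T]$ by linear interpolation. W.h.p., for all $t$ and $\theta'$, the following hold (the bound on $\dot y$ away from the grid):
$$
b-Ay=\theta'z,\tag{12}
$$
$$
\|y-\bar x\|+\|\dot y-\dot{\bar x}\|+\|A_S^\top z-d_S\|+\operatorname{dist}\big(A_{S^c}^\top z,[-1,1]^{S^c}\big)\le C\varepsilon\sqrt k,\tag{13}
$$
$$
\|u\|_1-\langle z,Au\rangle\le C\varepsilon k.\tag{14}
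$$

Indeed, (12) holds on the grid and is preserved by interpolation. Estimate (13) follows from Lemma II.4 at the finitely many grid points, convexity, and the Lipschitz bounds. For the derivative term, note that $\|u\|=o(\sqrt k)$ on the grid and that $\varepsilon$ is fixed.

On the grid, (14) follows from parts (i) and (iii) of the lemma, and $\|Au\|\le C\sqrt k$ there. Part (i), applied to differences, shows that $z$ changes by at most $C\varepsilon\sqrt k$ between adjacent grid points. Convexity of $\|\cdot\|_1$ then gives (14) for all $t$.

**Step 2: a monotonicity inequality.** We claim that for every $t\in[0,T]$, $x\in\mathbb R^n$ and $g\in\partial P(x)$,
$$
\langle g-A^\top z+\dot{\bar x},\,x-y\rangle\ge-C\|x-y\|^2-C\varepsilon k.\tag{15}
$$
On $S$, the first factor is within $C\varepsilon\sqrt k$ of $g-\bar g$. By (4),
$$
\langle g_S-\bar g_S,x_S-y_S\rangle\ge-\rho\|x-\bar x\|^2-2\sqrt k\,\|y-\bar x\|.
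$$
On $S^c$ we have $y=u$ and $\dot{\bar x}=0$. By (4), (13) and (14),
$$
\langle g_{S^c}-A_{S^c}^\top z,x_{S^c}\rangle\ge-\rho\|x_{S^c}\|^2-C\varepsilon\sqrt k\,\|x_{S^c}\|,\qquad\langle g-A^\top z,u\rangle\le C\varepsilon k.
$$
Since $\|x_{S^c}\|\le\|x-\bar x\|\le\|x-y\|+C\varepsilon\sqrt k$, adding these estimates gives (15).

**Step 3: comparison with the iterates.** Put $s=\mu\theta'$, $t_l=ls$ and $D_l=\|x^l-y(t_l)\|^2$. By (5), $s\to0$ uniformly, so we may assume $s\le\varepsilon$. Equations (3) and (12) give
$$
x^{l+1}-y(t_l)+s\big(g^{l+1}-A^\top z(t_l)\big)=(I-\mu A^\top A)\big(x^l-y(t_l)\big).
$$
Because $\|I-\mu A^\top A\|\le1$,
$$
\|x^{l+1}-y(t_l)\|^2+2s\big\langle g^{l+1}-A^\top z(t_l),\,x^{l+1}-y(t_l)\big\rangle\le D_l.
$$
For $t_{l+1}\le T$, write $y(t_{l+1})=y(t_l)+sv^l$. By (13), $\|v^l-\dot{\bar x}(t_l)\|\le C\varepsilon\sqrt k$. Expanding $D_{l+1}$ and using (15), we obtain
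$$
\begin{aligned}
D_{l+1}&\le D_l-2s\big\langle g^{l+1}-A^\top z(t_l)+v^l,\,x^{l+1}-y(t_l)\big\rangle+Cs^2k\\
&\le D_l+CsD_{l+1}+Cs\varepsilon k.
\end{aligned}
$$
Since $D_0\le C\varepsilon k$, the discrete Gronwall inequality gives $D_l\le C\varepsilon k$ whenever $t_l\le T$. As $\varepsilon$ can be arbitrarily small, the theorem follows from (13). $\square$

## III. Consequences for compressed sensing

Define
$$
\alpha_\phi=\sup_{\tau>0}\frac{R(\tau)}{\tau^2}.
$$
By (8), $R(\tau)\le\tau^2$ and $R(\tau)/\tau^2\to\mathbb E\phi'(X)^2$ as $\tau\to0$. Hence
$$
\mathbb E\phi'(X)^2\le\alpha_\phi\le1.\tag{16}
$$
For soft thresholding, $\alpha_\phi=1$. For PiE, (9) shows that $\alpha_\phi$ is the number $\alpha_\sigma$ in (1).

### A. The phase transition

In this subsection $\varsigma=0$ and $0<\mu\le\kappa\mu_{\max}$, where $\kappa\in(0,1)$ is fixed. Theorem II.5 concerns bounded times. To control all later iterates we need two more lemmas. The second uses an inexact dual certificate, as in [22].

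**Lemma III.1.** *There is $c_0>0$ such that, w.h.p., every $h\in\mathbb R^n$ satisfies*
$$
c_0\sqrt k\,\|h\|\le\|h_{S^c}\|_1+\sqrt k\,\|Ah\|.
$$

*Proof:* Let $K=\{h:\|h\|=1,\ \|h_{S^c}\|_1\le c_0\sqrt k\}$, and let $G$ be a standard Gaussian vector. For $h\in K$,
$$
\langle G,h\rangle\le\|G_S\|+\big\|(|G_{S^c}|-\sqrt{2L})_+\big\|+c_0\sqrt{2kL}.
$$
Since $\mathbb E(|G_j|-\sqrt{2L})_+^2\le e^{-L}$, the Gaussian width of $K$ is at most $2\sqrt k+c_0\sqrt{2kL}$.

The matrix deviation inequality [23] states that, with probability at least $1-2e^{-k}$,
$$
\sup_{h\in K}\big|\|Ah\|-1\big|\le C\,\frac{\operatorname{width}(K)+\sqrt k}{\sqrt m},
$$
where $C$ depends only on $\xi$. The right side is at most $Cc_0/\sqrt\alpha+o(1)$. For a small enough $c_0\le1/2$, we get $\|Ah\|\ge1/2$ on $K$. For unit vectors outside $K$, the claim is immediate. $\square$

**Lemma III.2.** *Let $\alpha>\mathbb E\phi'(X)^2$. There are $r_0,\theta_1,C>0$ such that the following holds w.h.p., simultaneously for all $\theta\le\theta_1$, all $\mu$ and all $l_0$. If $\|x^{l_0}-x^*\|\le r_0\sqrt k$, then $\|x^l-x^*\|\le C\theta\sqrt k$ for every $l\ge l_0+C/(\mu\theta)$.*

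*Proof:* Let $d_i=\operatorname{sign}(x_i^*)\phi'(|x_i^*|)$ and $z=Ad$. Lemma II.4 applies with $\beta<1$. Fix $\beta'\in(\beta,1)$. For any $h$ and any $g\in\partial P(x^*+h)$, (4) and Lemmas II.4 and III.1 give
$$
\begin{aligned}
\langle g,h\rangle&=\langle g-A^\top z,h\rangle+\langle z,Ah\rangle\\
&\ge(1-\beta')\|h_{S^c}\|_1-\rho\|h\|^2-o(\sqrt k)\|h\|-\|z\|\|Ah\|\\
&\ge2c\sqrt k\,\|h\|-\rho\|h\|^2-C_1\sqrt k\,\|Ah\|,
\end{aligned}\tag{17}
$$
with constants $c,C_1>0$.

Write $h=x^l-x^*$, $h^+=x^{l+1}-x^*$, $g=g^{l+1}$ and $s=\mu\theta$. By (3), $h^++sg=(I-\mu A^\top A)h$. Since $\mu\|A\|^2\le2\kappa$,
$$
\|h^+\|^2+2s\langle g,h^+\rangle+s^2\|g\|^2\le\|h\|^2-2(1-\kappa)\mu\|Ah\|^2.
$$
The same identity gives $\|Ah^+\|\le\|Ah\|+s\|A\|\|g\|$. By Young's inequality, for a constant $C_2>0$,
$$
2sC_1\sqrt k\,\|Ah^+\|\le2(1-\kappa)\mu\|Ah\|^2+s^2\|g\|^2+2C_2s\theta k.
$$
Put $q=\|h\|/\sqrt k$ and $q_+=\|h^+\|/\sqrt k$. Combining these bounds with (17) at $h^+$ yields
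$$
(1-2s\rho)q_+^2+4sc\,q_+\le q^2+2C_2s\theta.\tag{18}
$$

Let $r_0=c/\rho$ and $q_*=2C_2\theta/c$, and choose $\theta_1$ so that $q_*\le r_0$ for $\theta\le\theta_1$. By (5), we may assume $2s\rho<1$ and $sc\le8q_*$.

Suppose that $q\le r_0$. The left side of (18) is increasing in $q_+$ and equals $r_0^2+2scr_0$ at $q_+=r_0$. Hence $q_+\le r_0$. If in addition $q_+\ge q_*$, then (18) implies
$$
q^2\ge q_+^2+sc\,q_+\ge(q_++sc/4)^2.
$$
Thus $q_+\le\max\{q_*,\,q-sc/4\}$, and induction completes the proof. $\square$

**Theorem III.3.** *Assume (A1)–(A3), and let $b=Ax^*$.*

*(i) If $\alpha>\alpha_\phi$, there are $\theta_0,T,C>0$ such that w.h.p., simultaneously for all $\theta\in(0,\theta_0]$ and $\mu\in(0,\kappa\mu_{\max}]$,*
$$
\|x^l-x^*\|\le C\theta\sqrt k\qquad\text{for every }l\ge T/(\mu\theta).
$$

*(ii) If $\alpha<\alpha_\phi$, then $\tau_*>0$. For every $T>0$, w.h.p., simultaneously for all $\theta\in(0,\tau_*]$ and $\mu\in(0,\kappa\mu_{\max}]$,*
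$$
\|x^l-x^*\|^2\ge\tfrac12\alpha\tau_*^2k\qquad\text{for every }l\le T/(\mu\theta).
$$
*The same lower bound holds for each fixed $\theta>\tau_*$.*

*Proof:* (i) By (16), Lemma III.2 applies. Choose $\theta_0\le\theta_1$ with $\alpha\theta_0^2<\min\{r_0^2,\mathbb EX^2\}$, and consider (6) with weight $\theta_0$. Here $\tau_*=0$, so Lemma II.2 gives $\mathcal E(t)\to R(\theta_0)<\alpha\theta_0^2$. Hence $\mathcal E(T_0)=\alpha\theta_0^2$ for some $T_0>0$.

By the second claim of Theorem II.5, w.h.p. every run with $\theta\le\theta_0$ satisfies $\|x^{l_0}-x^*\|\le r_0\sqrt k$ at $l_0=\lfloor T_0/(\mu\theta)\rfloor$. Lemma III.2 now gives the result.

(ii) The definition of $\alpha_\phi$ gives $\tau_*>0$. By Lemma II.2, $\mathcal E(t)\ge R(\tau_*)\ge\alpha\tau_*^2$ for every weight and every $t$. Apply the second claim of Theorem II.5 with weight $\tau_*$, and the first claim with any larger weight. $\square$

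In (i), one event serves all small $\theta$. For a given matrix in that event, the error can therefore be made as small as desired by lowering $\theta$.

**Corollary III.4.** *For the PiE penalty, the following statements hold.*

*(i) If $X$ is not constant, then $\alpha_\sigma<1$ for every $\sigma>0$.*

*(ii) If $X$ is uniform on $[0,B]$ and $\sigma\le B/3$, then $\alpha_\sigma=1/3$.*

*Proof:* By (8),
$$
\frac{R(\tau)}{\tau^2}\le\mathbb E\Big[\min\big\{X/\tau,\ e^{-(X-\tau)/\sigma}\big\}^2\Big].
$$
The right side is continuous in $\tau$, and it is less than $1$ unless $X=\tau$ almost surely. Its limits at $0$ and $\infty$ are $\mathbb Ee^{-2X/\sigma}<1$ and $0$. This proves (i).

For (ii), if $\tau\ge B$, then $R(\tau)/\tau^2=B^2/(3\tau^2)$, whose maximum is $1/3$. If $\tau<B$, then
$$
\frac{R(\tau)}{\tau^2}=\frac1B\Big(\frac\tau3+J\Big),\qquad J=\int_\tau^Be^{-2\eta_\tau(a)/\sigma}\,da.
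$$
It suffices to show that $J\le(B-\tau)/3$.

*Case 1: $\tau\le3\sigma/2$.* By (8), $J\le\sigma/2\le(B-\tau)/3$.

*Case 2: $\tau>3\sigma/2$.* The convex function $x+\tau e^{-x/\sigma}$ is at most $\tau$ at $x=0$ and at $x=0.6\sigma$, since $1-e^{-0.6}>0.4$. Hence $\eta_\tau(a)>0.6\sigma$ for $a>\tau$, and the integrand is below $e^{-1.2}<1/3$. $\square$

The choice $B=5$, $\sigma=1/2$ of [8] satisfies (ii). The corresponding threshold is $m\sim\frac23k\ln(n/k)$.

### B. Optimality among first-order methods

We now allow any $\varsigma\ge0$. Define
$$
\begin{gathered}
R_0(\tau)=\mathbb E[X^2\mathbf 1_{X\le\tau}],\qquad\alpha_0=\sup_{\tau>0}R_0(\tau)/\tau^2,\\
\tau_0=\max\{\tau\ge0:\alpha\tau^2\le\varsigma^2+R_0(\tau)\},\qquad E_0(\alpha)=R_0(\tau_0).
\end{gathered}
$$

For the lower bound we use the setting of [5]. The matrix $A$ is Gaussian. The entries of $x^*$ are independent, equal to $0$ with probability $1-\epsilon$ and otherwise to $\pm X$ with a random sign. We put $L=\ln(1/\epsilon)$ and let $m/n\to\delta=2\alpha'\epsilon L$. The noise entries have variance $\epsilon\varsigma^2/\delta$.

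A *general first-order method* performs a number of steps that does not depend on $n$. Each step multiplies a vector by $A$ or $A^\top$, or applies a Lipschitz function entrywise to vectors already available, including $b$. The method may depend on all parameters of the model.

Let $\operatorname{mmse}(v)$ be the least mean square error in estimating $x_1^*$ from $x_1^*+N(0,v)$. Celentano, Montanari and Wu [5, Theorem 1] prove that the output $\hat x$ of any such method satisfies
$$
\lim_{n\to\infty}\frac{\|\hat x-x^*\|^2}n\ge\inf_j\operatorname{mmse}(v_j),\qquad v_0=\infty,\quad v_{j+1}=\frac{\epsilon\varsigma^2+\operatorname{mmse}(v_j)}\delta,\tag{19}
$$
where the limit exists in probability. Bayesian AMP approaches this bound.

**Theorem III.5.**

*(i) For PiE, $\alpha_\sigma\to\alpha_0$ as $\sigma\to0$, and the final error $\lim_{t\to\infty}\mathcal E(t)$ tends to $E_0(\alpha)$ as $\sigma,\theta\to0$.*

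*(ii) If $\alpha'<\alpha$, then every family of general first-order methods satisfies*
$$
\liminf_{\epsilon\to0}\ \lim_{n\to\infty}\frac{\|\hat x-x^*\|^2}{\epsilon n}\ge E_0(\alpha).
$$
*In particular, if $\alpha'<\alpha_0$, no such family has vanishing relative error, even without noise.*

*Proof:* (i) Fix $K>1$. For $a>K\tau$, (8) gives $a-\eta_\tau(a)\le\tau e^{-(1-1/K)a/\sigma}$. Hence
$$
R_0(\tau)\le R(\tau)\le R_0(K\tau)+\tau^2\,\mathbb Ee^{-2(1-1/K)X/\sigma}.\tag{20}
$$
The last expectation tends to $0$ with $\sigma$. Thus $\alpha_0\le\alpha_\sigma\le K^2\alpha_0+o(1)$, which proves the first claim.

By (20), $\tau_\infty\ge\tau_0$. Also, $\tau_\infty$ stays bounded as $\sigma,\theta\to0$. Any positive limit point $\bar\tau$ satisfies $\alpha\bar\tau^2\le\varsigma^2+R_0(K^2\bar\tau)$ for every $K>1$. Since $R_0$ is right-continuous, $\bar\tau\le\tau_0$. Therefore $\tau_\infty\to\tau_0$, and (20) gives $R(\tau_\infty)\to R_0(\tau_0)$.

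(ii) We may assume $\tau_0>0$. Choose $\tau>\tau_0$ with $\alpha'\tau^2<\alpha\tau_0^2$, and put $v=\tau^2/(2L)$. Let $p_a$ be the density of $N(a,v)$. At any observation, every estimate $y$ satisfies
$$
(1-\epsilon)p_0\,y^2+\epsilon p_a(y-a)^2\ge\frac{\epsilon a^2p_a}{1+\epsilon p_a/((1-\epsilon)p_0)}.
$$
Under $p_a$, with $Z$ standard normal,
$$
\ln\frac{\epsilon p_a}{p_0}=-L\Big(1-\frac{a^2}{\tau^2}\Big)+\frac{\sqrt{2L}\,aZ}\tau,
$$
which tends to $-\infty$ when $|a|\le\tau_0$. Integrate the inequality over the observation and over the law of $a=\pm X$. Fatou's lemma gives
$$
\liminf_{\epsilon\to0}\operatorname{mmse}(v)/\epsilon\ge R_0(\tau_0).
$$
For small $\epsilon$, it follows that $\delta v=\alpha'\epsilon\tau^2<\epsilon\varsigma^2+\operatorname{mmse}(v)$. Since $\operatorname{mmse}$ is nondecreasing, induction gives $v_j\ge v$ for all $j$, and (19) proves the bound.

For the last assertion, take $\alpha\in(\alpha',\alpha_0)$, for which $E_0(\alpha)>0$. $\square$

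**Remark III.6.** For small $\epsilon$, ISTA with $\mu=\delta$ and $\lfloor T/(\mu\theta)\rfloor$ iterations is itself a general first-order method, and its step is admissible w.h.p. Theorem II.5 holds along every sequence satisfying (A1)–(A4). By conditioning on $x^*$ and taking a diagonal sequence, it therefore also describes the iterated limit in (ii). Thus no first-order method, even one that knows the law of $X$, can improve on the limiting error of ISTA with PiE while saving a fixed fraction of the measurements.

The table lists $\alpha_0$, the optimal number of measurements as a fraction of that needed by basis pursuit. The last row shows that the saving can be arbitrarily large.

| Nonzero entries | $\alpha_0$ |
|---|---|
| constant modulus | $1$ |
| uniform on $[-B,B]$ | $1/3$ |
| centered Gaussian | $\approx0.214$ |
| modulus log-uniform on $[1,D]$ | $(1-D^{-2})/(2\ln D)$ |

### C. Comparison of penalties and step sizes

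Normalize the minimax concave (MCP), transformed $\ell_1$ (TL1) and log-sum (Log) penalties so that, like PiE, they have $\phi'(0)=1$ and $\rho=1/\sigma$. They then share the same $\mu_{\max}$.

**Corollary III.7.** *For every amplitude law and every $\sigma>0$,*
$$
\alpha_0\le\alpha_{\rm MCP}\le\alpha_{\rm PiE}\le\alpha_{\rm TL1}\le\alpha_{\rm Log}\le\alpha_{\rm soft}=1.
$$

*Proof:* The derivatives of the five penalties satisfy
$$
(1-x/\sigma)_+\le e^{-x/\sigma}\le\big(1+x/(2\sigma)\big)^{-2}\le(1+x/\sigma)^{-1}\le1.
$$
By (7), a smaller $\phi'$ gives a larger $\eta_\tau$, and hence a smaller $R$. Finally, $R\ge R_0$ because $\eta_\tau$ vanishes on $[0,\tau]$. $\square$

The proof of Theorem III.5(i) uses only that $\phi'(x)\to0$ as $\sigma\to0$ for each $x>0$. All four nonconvex penalties are therefore optimal in that limit.

The step size enters Theorem II.5 only through the time $t=\mu\theta l$, so it does not move the threshold. For a fixed number of iterations, however, the error $\mathcal E(\mu\theta l)$ is nonincreasing in $\mu$. This suggests that the benefit of large steps reported in [8] comes from the cap of 3000 iterations. The signals tested there are too short and too dense for our limit to confirm this directly.

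## IV. Conclusion

We have computed the limit trajectory of ISTA with a fixed concave penalty and derived its exact recovery threshold for very sparse signals. For PiE, the threshold is given by (1). It is strictly below that of basis pursuit unless the amplitudes have constant modulus, and it tends to the optimal first-order threshold as $\sigma\to0$.

Three questions remain open. The failure statement in Theorem III.3 covers every fixed multiple of the time scale $1/(\mu\theta)$, but not unlimited running time. The threshold for a fixed ratio $k/n>0$ is not determined here. Finally, our assumptions exclude the oversampled cosine matrices and the hard, half and capped $\ell_1$ penalties that were also tested in [8].

## References

[1] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, 2004.

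[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[4] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[5] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020; arXiv:2002.12903.

[6] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[7] O. L. Mangasarian, "Machine learning via polyhedral concave minimization," in *Applied Mathematics and Parallel Computing*, Physica-Verlag, 1996.

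[8] Y. Liu, Y. Zhou, and R. Lin, "The proximal operator of the piece-wise exponential function and its application in compressed sensing," arXiv:2306.13425, 2023.

[9] M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson, and C. R. Rojas, "Successive concave sparsity approximation for compressed sensing," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[10] İ. Bayram, "On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[11] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[12] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Ann. Statist.*, vol. 42, 2014.

[13] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, 2014.

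[14] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[16] A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," *J. Stat. Mech.*, 2021.

[17] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511, 2026.

[18] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[19] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

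[20] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[22] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[23] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2169, Springer, 2017.
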